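# Learning Flat Interaction Spectra: A Square-Root Limit on Early Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Li (2026) show that a flat interaction spectrum defeats dual encoders, while a small early-interaction network can still represent the target. They leave open whether this advantage can be learned. We answer the question for low-degree learners when inputs are identifiers and labels are noisy bits. For a flat target of rank about $R$, a dual encoder learns from $O(R)$ samples per identifier, and on standard examples exhaustive search over early-interaction models needs only $O(\log R)$. We prove that on **every** flat target, low-degree learners need $R^{1/2-o(1)}$ samples per identifier, and we construct a target that attains this exponent. For targets that are odd in each argument, the threshold rises to $\min(R,\sqrt N)$, where $N$ is the number of identifiers. This too is attained up to logarithms. Both lower bounds follow from a sharp, dimension-free inequality for the graph moments of a bounded kernel.

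## 1 Introduction

A score $F(u,v)$ can be modeled by an inner product of separate encodings or by a network that combines the two inputs early. Zhao and Li (2026) choose between these designs using the interaction spectrum, the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the operator with kernel $F$. On a flat spectrum they separate $O(m)$ early-interaction parameters from $\Omega(2^m)$ embedding dimensions. They caution that this separation concerns representation only.

We ask how much of it survives learning. In recommendation and knowledge-graph completion, inputs are identifiers whose embeddings must be inferred from observed pairs. Suppose there are $N$ identifiers on each side and $D$ observations per identifier. A rank-$R$ dual encoder has $2NR$ parameters and can be fitted once $D\gg R$. An early-interaction model may have only $O(N\log R)$ parameters, which suggests an exponential saving in $D$. For low-degree learners, the saving is at most quadratic:

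$$\boxed{\ \sigma_1^2\le 1/R,\quad R\le N,\quad D\le R^{1/2-\varepsilon}\quad\Longrightarrow\quad \text{risk}\ \ge\ \|F\|^2-o(1)\ }$$

Here $\|F\|^2$ is the risk of predicting zero. The bound holds even for a learner that knows $F$ and only has to find the embeddings.

- **Graph moments:** Boundedness and $\sigma_1$ control the moment of $F$ along every bridgeless graph, with no dependence on rank or domain size. (Section 3)
- **General targets:** Every flat target requires about $\sqrt R$ samples per identifier, and an explicit target is learnable at that rate. (Section 4)
- **Odd targets:** Under sign symmetry, early interaction saves at most a constant factor on flat targets of rank $O(R)$, until $R$ approaches $\sqrt N$. Beyond that point a polynomial saving is possible. (Section 4)

The lower bounds are unconditional for the learners of Definition 2. They are evidence of computational hardness, and do not prove it for all polynomial-time algorithms.

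## 2 The Identifier Model: Flat Targets and Baselines

### 2.1 The model and its learners

Let $F:\mathcal U\times\mathcal V\to[-1,1]$ be a target with reference probability measures $\mu_U,\mu_V$, and write $\|F\|$ for its $L^2$ norm.

**Definition 1 (Flat and odd targets).** The target is *$R$-flat* if $\sigma_1^2\le1/R$. It is *odd* if there are measure-preserving involutions $u\mapsto-u$ and $v\mapsto-v$ with $F(-u,v)=F(u,-v)=-F(u,v)$.

A rank-$d$ head captures at most $d/R$ of $\|F\|^2$. So an $R$-flat target of constant norm requires width $\Omega(R)$.

Rows $i\in[N]$ and columns $j\in[N]$ have independent hidden types $u_i\sim\mu_U$ and $v_j\sim\mu_V$. Each pair enters the observed set $G$ independently with probability $D/N$, where $1\le D\le N$. Given the types, observed pairs receive independent labels $y_{ij}\in\{\pm1\}$ with mean $F(u_i,v_j)$. Set $Y_{ij}=y_{ij}$ on $G$ and $Y_{ij}=0$ elsewhere. A learner outputs predictions $g_{ij}(Y)$ and has risk
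$$\mathcal R(g)=\frac1{N^2}\sum_{i,j}\mathbb E\bigl(g_{ij}-F(u_i,v_j)\bigr)^2 .$$

**Definition 2 (Degree).** A learner has *degree at most $k$* if, for each fixed $G$, every $g_{ij}$ is a polynomial of degree at most $k$ in the observed labels. The coefficients may depend arbitrarily on $G$, $F$ and the measures.

This class includes power iterations, weighted subgraph counts and polynomial message passing, up to the stated degree.

### 2.2 Two baselines

**Proposition 1 (Standard baselines).**

1. If $F$ has rank $r$ and $D\ge\log N$, the truncated singular value decomposition yields a rank-$r$ head with risk $O(r/D)$.
2. If $|\mathcal U|,|\mathcal V|\le T$, least squares over all assignments of types has risk $O(\sqrt{\log T/D})$.

As a running example, take uniform $u,v\in\{\pm1\}^m$ and
$$F_{\sin}(u,v)=\tfrac12\sin\bigl(\tfrac\pi4\langle u,v\rangle\bigr)=\tfrac12\operatorname{Im}\prod_{l=1}^m\frac{1+\mathrm i\,u_lv_l}{\sqrt2}.$$
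Expanding the product gives $2^{m-1}$ equal singular values. The target is odd and $2^{m+2}$-flat, with $\|F_{\sin}\|^2=1/8$. Like the equality function of Zhao and Li, it depends only on $\langle u,v\rangle$, so $O(m)$ ReLU units compute it. The two baselines reach any fixed accuracy at $D=O(2^m+\log N)$ and $D=O(m)$, respectively.

## 3 Flatness as a Bound on Graph Moments

Moments of the labels are expectations of products of $F$ along graphs. The spectrum determines these moments for cycles, but not for general graphs. It nevertheless bounds them.

For a connected graph $H$ with $p$ vertices and $q$ edges, put
$$\phi(H)=2p-q-2 .$$
A *bridge* is an edge whose removal disconnects the graph.

**Theorem 1 (Dimension-free graph inequality).** Let $H$ be a connected simple graph with no bridge. Give each vertex $a$ an independent random variable $x_a$. Give each edge $ab$ a kernel $K_{ab}$ with $|K_{ab}|\le1$ and $L^2$ operator norm at most $\sigma\in(0,1]$. Then
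$$\Bigl|\,\mathbb E\prod_{ab\in H}K_{ab}(x_a,x_b)\Bigr|\le\sigma^{\phi(H)} .$$

*Proof idea.* Replace each probability space by about $\sigma^{-2}$ random points. The sampled kernels have norm about $1/\sigma$, up to a logarithm. A finite-dimensional inequality of Mingo and Speicher (2012) then applies, and tensor powers remove the logarithm. See Appendix C.

The inequality is sharp. Let $W(x,z)=(-1)^{x\cdot z}$ on $\mathbb F_2^m$, so that $\sigma=2^{-m/2}$. Subdivide every edge of a connected bridgeless graph with $p_0$ vertices. Averaging over a midpoint forces its two neighbors to agree, so the moment equals $2^{-m(p_0-1)}=\sigma^{\phi(H)}$.

## 4 Sample Complexity and When Early Interaction Helps

**General targets.** The first bound makes no assumption on rank, smoothness or symmetry.

**Theorem 2 (Square-root barrier).** Let $F$ be $R$-flat, with $|F|\le1/2$ and $R\le N$. If
$$D\le\frac{\sqrt R}{100(k+1)^4},$$
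then every learner of degree at most $k$ has
$$\mathcal R(g)\ge\|F\|^2-\frac{200(k+1)^4}{\sqrt R}.$$

*Proof idea.* The possible gain over predicting zero is bounded by a sum of squared cumulants. Theorem 1 handles bridgeless graphs. Bridges can be large because of rare types with a large row or column mean. We reveal those types to the learner, after which every pendant subgraph is small. See Appendix D.

For $D\le R^{1/2-\varepsilon}$ and large $R$, the theorem covers degrees up to $R^{\varepsilon/5}$. The rare types in its proof also show how to match it.

**Theorem 3 (The square root is attained).** There is a constant $C$ such that, for every sufficiently large $R=2^m$, some $R$-flat target has the following properties.

1. It has $|F|\le1/2$, $\|F\|^2\ge1/20$ and rank at most $2R$, and $O(m)$ ReLU units compute it.
2. If $R\le N$ and $D\ge\sqrt R\log^CN$, a polynomial-time learner has risk at most $1/N$. So does a learner of degree at most $\log^CN$.

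*Proof idea.* Small shifts in the mean mark a fraction $R^{-1/2}$ of the rows and columns. Entries between marked rows and marked columns spell out the types of those rows. The remaining types are decoded from them. See Appendix D.

**Odd targets.** Sign symmetry removes this starting point, and the threshold becomes the spectral one.

**Theorem 4 (Spectral barrier).** Let $F$ be odd and $R$-flat, with $|F|\le\theta<1$. Put $D'=D/(1-\theta^2)$. If
$$D'\le R\qquad\text{and}\qquad (k+1)^4D'^2\le N/2,$$
then every learner of degree at most $k$ has
$$\mathcal R(g)\ge\|F\|^2-\frac{2(k+1)^4D'}{N}.$$

*Proof idea.* Only graphs with all degrees even contribute. By Theorem 1, each independent cycle costs a factor $D'^2/N$. See Appendix D.

The condition $D'\le R$ loses no factor depending on $k$ or $N$. For $F_{\sin}$ with $\log N\le2^m\le N^{1/2-\varepsilon}$, learners of degree $N^{\Omega(\varepsilon)}$ fail at $D=3\cdot2^m$. A dual encoder succeeds with a constant factor more data.

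**Theorem 5 (Escape beyond $\sqrt N$).** There is a constant $C$ such that, for every $R=2^m\ge4$, some odd $R$-flat target has the following properties.

1. It has $|F|\le1/2$ and $\|F\|^2=1/8$, and $O(m)$ ReLU units compute it.
2. If $N\ge CR\log N$ and $D\ge C\sqrt{N\log N}$, a polynomial-time learner has risk $O(\sqrt{\log N/D})$.

*Proof idea.* Two rows now share many observed columns, so their correlation can be measured. We choose the target so that correlated types form a path, and position on the path identifies the type. See Appendix D.

## 5 Conclusion

With learned embeddings and low-degree learners, the exponential representational advantage of early interaction becomes at most a quadratic advantage in samples per identifier. On odd targets it is at most a constant factor until the rank approaches $\sqrt N$. Explicit targets attain both exponents. Whether ordinary gradient training finds the solutions of Theorems 3 and 5 remains open.

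## Appendix A: Positioning Against Prior Work

The closest results are low-degree bounds for block models, where the spectral threshold is known as the Kesten–Stigum threshold. Sohn and Wein (2025) establish it, with the exact constant, for a fixed number of communities. Luo and Gao (2024) derive graphon and biclustering lower bounds from particular block priors. Chin et al. (2025) treat the symmetric model with a growing number of communities and find a transition at $\sqrt N$ communities, studied further by Carpentier et al. (2025).

Those proofs use the structure of a specified family. Theorems 2 and 4 apply to each kernel satisfying their norm and symmetry conditions, with any number of types. To our knowledge, these uniform bounds and the tight exponent $1/2$ are new. Abbe and Boix-Adserà (2022) obtain symmetry-based limits on noisy gradient descent when input features are observed. Khetan and Oh (2017) use subgraph counts to estimate spectra, which can take fewer samples than predicting entries.

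Several of our tools are borrowed. Lemma 1 is the cumulant bound of Schramm and Wein (2022), with side information and in the dual form used by Sohn and Wein. Theorem 1 replaces the dimension in the Mingo–Speicher inequality by $\sigma^{-2}$, through a submatrix estimate in the style of Rudelson and Vershynin (2007). Lovász (2011) and Bangachev and Bresler (2025) prove other inequalities for signed subgraph densities. That a few revealed labels can beat the spectral threshold appears in Kanade et al. (2016), and our target in Theorem 3 generates such labels itself. Comparing rows on shared columns is the nearest-neighbor method analyzed by Lee et al. (2016).

## Appendix B: Proofs for Section 2

**Proof of Proposition 1.** Condition on the types and let $A_{ij}=F(u_i,v_j)$.

For part 1, put $Z=(N/D)Y-A$. The rank-$r$ truncation $\hat A$ of $(N/D)Y$ has $\|\hat A-A\|_{\rm op}\le2\|Z\|_{\rm op}$, so $\|\hat A-A\|_{\rm F}^2\le8r\|Z\|_{\rm op}^2$. A matrix with independent, centered, uniformly bounded entries and row and column variance sums at most $D$ has expected squared norm $O(D+\log N)$ (Bandeira and van Handel, 2016). Hence $\mathbb E\|Z\|_{\rm op}^2=O(N^2/D)$.

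For part 2, each of the at most $T^{2N}$ assignments gives a matrix $B$. Its score $(ND)^{-1}\sum_{G}(B_{ij}^2-2y_{ij}B_{ij})$ has mean $N^{-2}(\|B-A\|_{\rm F}^2-\|A\|_{\rm F}^2)$. By Bernstein's inequality, it deviates by $s\le1$ with probability at most $2e^{-cNDs^2}$. A union bound finishes the proof. ∎

## Appendix C: Proofs for Section 3

We use two published results.

**Graph sums** (Mingo and Speicher, 2012). If $H$ is connected and bridgeless and each edge carries an $M\times M$ matrix $A_{ab}$, then
$$\Bigl|\sum_{\iota:V(H)\to[M]}\ \prod_{ab\in H}A_{ab}(\iota_a,\iota_b)\Bigr|\le M\prod_{ab\in H}\|A_{ab}\|_{\rm op}. \tag{1}$$

**Matrix Chernoff bound** (Tropp, 2012). If $X_i$ are independent positive semidefinite matrices of dimension $T$, with $\|X_i\|_{\rm op}\le1$ and $\|\sum_i\mathbb EX_i\|_{\rm op}\le b$, then
$$\Pr\Bigl[\bigl\|\textstyle\sum_iX_i\bigr\|_{\rm op}>2b+s\Bigr]\le Te^{-s}. \tag{2}$$

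**Proof of Theorem 1.** Call the moment $t$. The claim is trivial if $\phi(H)\le0$, so assume $\phi(H)>0$. Conditional expectation on finite partitions preserves both kernel bounds and approximates $t$ arbitrarily well. We may therefore assume that each space has at most $T<\infty$ points.

Let $M=\lceil\sigma^{-2}\rceil$. Draw $M$ independent points for every vertex, independently across vertices. Let $A_{ab}$ be the matrix of values of $K_{ab}$ on these points. The sum in (1) has expectation $M^pt$.

Fix an edge, with kernel $K$, matrix $A$ and column points $z_1,\dots,z_M$. The operators $K(\cdot,z_j)\otimes K(\cdot,z_j)$ have norm at most $1$, and the sum of their means has norm at most $M\sigma^2\le2$. Their sum has the same norm as the Gram matrix $\Gamma$ of the functions $K(\cdot,z_j)$. By (2), $\|\Gamma\|_{\rm op}\le4+s$ except with probability $Te^{-s}$.

Given the $z_j$, the rows $r_i$ of $A$ are independent. The matrices $r_ir_i^\top/M$ have norm at most $1$, and their means sum to $\Gamma$. Applying (2) again gives
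$$\Pr\bigl[\|A\|_{\rm op}^2>M(8+3s)\bigr]\le(T+M)e^{-s}.$$
Integrating this tail and using Hölder's inequality in (1),
$$|t|\le C_q\log^{q/2}(T+M)\,M^{1+q/2-p}\le C_q\log^{q/2}(T+M)\,\sigma^{\phi(H)}.$$

Apply this to the kernels $K_{ab}^{\otimes L}$. They are bounded by $1$, have norm at most $\sigma^L$, live on at most $T^L$ points, and have moment $t^L$. Thus $|t|^L\le C'L^{q/2}\sigma^{L\phi(H)}$ with $C'$ independent of $L$. Take $L$-th roots and let $L\to\infty$. ∎

We also use two immediate extensions. Vertex factors bounded by $1$ are allowed, since each can be absorbed into an incident kernel. Measures of mass less than $1$ are allowed, by adding a point where the kernels vanish.

## Appendix D: Proofs for Section 4

### D.1 Reduction to cumulants

By symmetry it suffices to bound the error at $e_0=(1,1)$. View pairs as edges of the complete bipartite graph, and write $F_e=F(u_i,v_j)$ for $e=(i,j)$. Throughout, $p$ and $q$ count the vertices and edges of an edge set $H$.

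**Lemma 1 (Cumulant bound).** Let $|F|\le\theta<1$ and $D'=D/(1-\theta^2)$. Let $\mathcal S$ be a function of the types and $\mathcal A$ an event determined by $\mathcal S$. Let $\kappa_H$ be the joint cumulant of $(F_e)_{e\in H}$ conditional on $\mathcal S$. Every $g$ of degree at most $k$ satisfies
$$\|F\|^2-\mathbb E(g-F_{e_0})^2\le\theta^2\Bigl(\Pr[\mathcal A^c]+\frac DN\Bigr)+\sum_{\substack{H\ni e_0\\ q\le k+1}}\Bigl(\frac{D'}N\Bigr)^{q-1}\mathbb E[\kappa_H^2\mathbf 1_{\mathcal A}]. \tag{3}$$

*Proof.* For $e\in G$ put $\xi_e=(y_e-F_e)/(1-F_e^2)$. Given the types and $G$, these variables are independent, with $\mathbb E\xi_e=0$, $\mathbb E\xi_ey_e=1$ and $\mathbb E\xi_e^2\le(1-\theta^2)^{-1}$. On $\mathcal A\cap\{e_0\notin G\}$ define
$$w=\sum_{\alpha\subseteq G,\ |\alpha|\le k}\kappa_{\alpha\cup\{e_0\}}\prod_{e\in\alpha}\xi_e,$$
and elsewhere set $w=F_{e_0}$. On that event, condition on $(\mathcal S,G)$. For $\beta\subseteq G$ with $|\beta|\le k$, the moment–cumulant recursion gives
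$$\mathbb E\Bigl[w\prod_{e\in\beta}y_e\Bigr]=\sum_{\alpha\subseteq\beta}\kappa_{\alpha\cup\{e_0\}}\,\mathbb E\prod_{e\in\beta\setminus\alpha}F_e=\mathbb E\Bigl[F_{e_0}\prod_{e\in\beta}y_e\Bigr].$$
Hence $\mathbb E[wg]=\mathbb E[F_{e_0}g]$. The left side of (3) is therefore $2\mathbb E[wg]-\mathbb Eg^2\le\mathbb Ew^2$. Distinct products of the $\xi_e$ are orthogonal, and $G$ is independent of the types. This bounds $\mathbb Ew^2$ by the right side. ∎

We need two standard facts. A joint cumulant vanishes if its variables split into two nonempty independent families. Also,
$$\kappa_H=\sum_{(B_1,\dots,B_j)}(-1)^{j-1}\prod_{l=1}^j\mathbb E\Bigl[\prod_{e\in B_l}F_e\Bigm|\mathcal S\Bigr], \tag{4}$$
where the sum is over ordered partitions of $H$ with $e_0\in B_1$. There are at most $q^q$ terms.

### D.2 The square-root barrier

Assume the hypotheses of Theorem 2 and put $\tau=R^{-1/4}$. Then $\sigma_1\le\tau^2\le1/100$.

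Call a type *heavy* if its row or column mean under $F$ exceeds $\tau$ in absolute value, and *light* otherwise. The mean function has $L^2$ norm at most $\tau^2$. So heavy types have measure at most $\tau^2$ on each side.

On each side, let $\lambda$ be $\mu$ conditioned on being light, and let $\nu$ be $\tau^{-2}\mu$ restricted to heavy types. Then $\lambda\le2\mu$, and $\nu$ has mass at most $1$. Under these measures, $K=F/3$ satisfies:

- its light–light operator norm is at most $\tau^2$;
- its light–heavy operator norms are at most $\tau$;
- its mean against $\lambda$, at any light type, is at most $\tau$ in absolute value.

The first two hold because densities bounded by $a$ and $b$ increase an operator norm by at most $\sqrt{ab}$. The third follows from $2(\tau+\tau^2/2)/3\le\tau$.

All graphs below are simple and bipartite, with $K$ on every edge.

**Lemma 2 (Light pendant graphs).** Let $P$ be a connected rooted graph with all vertices light. Let $t_P$ be its edge product, integrated against $\lambda$ over all vertices except the root.

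1. If $P$ has an edge, then $\|t_P\|_2\le\tau^{\phi(P)+1}$.
2. In all cases, on light types, $\|Kt_P\|_\infty\le\tau^{\phi(P)+1}$ and $\|Kt_P\|_2\le\tau^{\phi(P)+2}$.

*Proof.* For a single vertex, $t_P=1$ and $\phi(P)=0$, so part 2 follows from the listed properties. For every other $P$, part 2 follows from part 1. We prove part 1 by induction on the number of edges.

Let $B$ be the component of the root after deleting all bridges. Let $P_1,\dots,P_j$ be the subgraphs attached to $B$ by bridges. Then
$$\phi(P)=\phi(B)+\sum_l\bigl(\phi(P_l)+1\bigr).$$
If $B$ is a single vertex, then $j\ge1$ and $t_P=\prod_lKt_{P_l}$. Use the $L^2$ bound on one factor and the uniform bound on the others.

Otherwise use the uniform bound on every factor. It remains to show $\|\tilde t_B\|_2\le\tau^{\phi(B)+1}$, where $\tilde t_B$ includes vertex factors bounded by $1$. We combine two estimates.

First, $\|\tilde t_B\|_2^2$ is the moment of two copies of $B$ glued at the root. That graph is bridgeless with $\phi$-value $2\phi(B)$. Theorem 1 with $\sigma=\tau^2$ gives $\|\tilde t_B\|_2\le\tau^{2\phi(B)}$.

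Second, fix all variables except the root $x$ and one neighbor $z$. The integrand has the form $a(x)K(x,z)b(z)$ with $|a|,|b|\le1$. The operator norm bound and Minkowski's inequality give $\|\tilde t_B\|_2\le\tau^2$.

The claim follows from $\max(2\phi(B),2)\ge\phi(B)+1$. ∎

**Lemma 3 (Graphs with heavy vertices).** Let $J$ have $\ell$ light vertices, $h$ heavy vertices and $q$ edges, with no isolated vertex and no heavy–heavy edge. Suppose its light vertices induce $c$ components. Let $t_J$ be its edge product integrated over the light vertices. Then
$$\|t_J\|_{L^2(\nu^{\otimes h})}\le\tau^{\chi(J)},\qquad \chi(J)=2(\ell-c)+h-q .$$

*Proof.* Both sides multiply over components, so assume $J$ is connected. If $h=0$, apply Lemma 2.

Otherwise root $J$ at a heavy vertex. Integrate out each maximal all-light subgraph $P$ that is separated from the root by a bridge. This leaves a factor $Kt_P$ at the other endpoint of the bridge.

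- If that endpoint is light, the factor is bounded by $\tau^{\phi(P)+1}$, and $\chi$ decreases by $\phi(P)+1$.
- If it is heavy, the factor is bounded by $\|t_P\|_2\le\tau^{\phi(P)}$. One light component disappears, so $\chi$ decreases by $\phi(P)-1$. A factor $\tau$ is left over.

Call the remaining graph $J_0$, and normalize its vertex factors to be bounded by $1$. If $J_0$ is a single heavy vertex, then $\chi(J_0)=1$ and a leftover factor finishes the proof.

Otherwise $J_0$ has a light vertex, and each of its bridges has heavy vertices on both sides. Glue two copies of $J_0$ along all heavy vertices. The result is connected and bridgeless, because the second copy reconnects the two sides of any bridge in the first. Its moment is $\|t_{J_0}\|^2$. With $\ell_0,h_0,q_0$ the counts for $J_0$, Theorem 1 at $\sigma=\tau$ gives
$$\|t_{J_0}\|\le\tau^{2\ell_0+h_0-q_0-1}\le\tau^{\chi(J_0)}.\qquad∎$$

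**Proof of Theorem 2.** Let $\mathcal S$ record which identifiers are heavy, together with their types. Given $\mathcal S$, the other types are independent with law $\lambda$. Let $\mathcal A$ be the event that both ends of $e_0$ are light. The first term of (3) is at most $(2\tau^2+D/N)/4\le\tau^2$.

Fix $H\ni e_0$ and a marking of its vertices, consistent with $\mathcal A$, into $\ell$ light and $h$ heavy ones. The cumulant vanishes unless $H$ has no heavy–heavy edge and its light vertices induce a connected graph. In particular, $H$ must be connected.

Each term of (4) equals $\pm3^qt_J$, where $J$ gives each block its own copies of the light vertices. The quantity $\ell(J)-c(J)$ is the total size of spanning forests of the light parts of the blocks. Together these forests connect the light part of $H$, so $\ell(J)-c(J)\ge\ell-1$. Lemma 3 yields
$$\|\kappa_H\|_{L^2(\nu^{\otimes h})}\le(3q)^q\,\tau^{2\ell+h-q-2}.$$
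On heavy types $\mu=\tau^2\nu$, so this marking contributes at most $\tau^{2h}$ times the squared norm. Summing over at most $2^q$ markings,
$$\mathbb E[\kappa_H^2\mathbf 1_{\mathcal A}]\le(18q^2)^q\,\tau^{2\phi(H)}.$$

To count connected graphs $H$, list their edges starting with $e_0$, each meeting an earlier one. An edge is specified by an old endpoint and a second endpoint that is old or new. Exactly $p-2$ new vertices must be named. So there are at most $(2q^2)^qN^{p-2}$ graphs with given $p$ and $q$.

Since $N\ge\tau^{-4}$ and $q\ge p-1$, we have $N^{p-q-1}\tau^{2\phi(H)}\le\tau^{2q}$. Also $D'=4D/3$, and $p$ takes at most $q$ values. With $x=48(k+1)^4D\tau^2\le1/2$, the sum in (3) is at most
$$\frac1D\sum_{q\ge1}qx^q\le\frac{4x}D=192(k+1)^4\tau^2 .$$
Adding the first term proves the theorem. ∎

### D.3 A target at the square root

**Proof of Theorem 3.** Let $\tau=R^{-1/4}$. Types are $u=(x,a)$ and $v=(z,b)$, with all four components independent. The vectors $x,z$ are uniform on $\mathbb F_2^m\setminus\{0\}$. The mark $a\in\{0,1\}$ has $\Pr[a=1]=\tau^2$. The mark $b\in\{0,\dots,m\}$ has $\Pr[b=l]=\tau^2/m$ for each $l\ge1$. Define
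$$4F=\mathbf 1[b=0]\,W(x,z)+\mathbf 1[b\ge1]\,a(-1)^{x_b}+\frac\tau2\Bigl(a+\frac bm\Bigr).$$

The first summand has operator norm at most $\sqrt R/(R-1)\le2\tau^2$. Each of the others has $L^2$ norm at most $\tau^2$. So $F$ is $R$-flat, and $4\|F\|\ge\sqrt{1-\tau^2}-2\tau^2$. Clearly $|F|\le1/2$, and the rank is at most $|\mathcal U|<2R$. With $b$ encoded one-hot, the bit products, parity and selection take $O(m)$ ReLU units.

Consider the following statistics. Each mean is conditional on the type of the row or column that indexes the statistic.

| Stage | Statistic | Mean, up to $O(m\tau)$ |
|---|---|---|
| 1 | $\frac8{D\tau}\sum_jY_{ij}$ | $a_i$ |
| 1 | $\frac{8m}{D\tau}\sum_iY_{ij}$ | $b_j$ |
| 2 | $\frac{4m}{D\tau^2}\sum_jY_{ij}\mathbf 1[b_j=l]$ | $a_i(-1)^{x_{il}}$ |
| 3 | $\frac4{D\tau^2}\sum_iY_{ij}\,a_iW(x_i,z)$ | $\mathbf 1[z=z_j]$ if $b_j=0$ |
| 4 | $\frac4D\sum_jY_{ij}\mathbf 1[b_j=0]W(x,z_j)$ | $\mathbf 1[x=x_i]$ |

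Here $l\in[m]$, and $x,z$ range over nonzero vectors. The means follow from $\mathbb E_xW(x,z)=-1/(R-1)$ for $z\ne0$. If $b_j=l\ge1$, the stage 3 mean is instead the indicator that $z$ is the $l$-th unit vector, up to the same error.

Each statistic is a sum of conditionally independent terms. Its variance and its largest term are $O(m^2/(D\tau^2))$. There are $O(N^2)$ statistics. For large $R$, Bernstein's inequality shows that all lie within $1/4$ of the stated integers, except with probability
$$O(N^2)\exp\bigl(-cD\tau^2/m^2\bigr). \tag{5}$$
Each stage uses only $Y$ and quantities recovered by rounding at earlier stages. So four rounds recover all $a_i,b_j,x_i$, and every $z_j$ with $b_j=0$. These determine all target values in polynomial time.

For the low-degree learner, replace each rounding indicator on $[-2,m+1]$ by its Bernstein polynomial of degree $O(m^2\log N)$. By Hoeffding's inequality, the error is at most $N^{-10}$ at points within $1/3$ of an integer. Each stage uses sums of products of at most $m+1$ earlier outputs, so on the good event the propagated errors stay within this margin and the final error is $O(N^{-2})$.

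The four-stage composition has degree $\log^{O(1)}N$ and is bounded by $\exp(\log^{O(1)}N)$ on every input, with exponents independent of $D$. For $C$ large enough, (5) makes the bad event contribute $O(N^{-2})$ to the risk. ∎

### D.4 Odd targets

**Proof of Theorem 4.** Apply Lemma 1 with no side information. Call an edge set *even* if all its degrees are even. Negating one type shows that only even sets have nonzero moments. So $\kappa_H=0$ unless $H$ is connected and even, and only partitions into even blocks contribute to (4).

Such an $H$ has $q\ge4$. Fix a spanning tree, and let $c=q-p+1\ge1$ count the other edges. A nonempty even subgraph contains a non-tree edge and is determined by its non-tree edges. Hence at most $c^c$ ordered partitions contribute.

Every component of an even block is bridgeless. Apply Theorem 1 to each, with $\sigma=D'^{-1/2}\ge\sigma_1$. Spanning forests of the blocks have at least $p-1$ edges in total, so the exponents sum to at least $2(p-1)-q=q-2c$. Therefore
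$$\kappa_H^2\le c^{2c}D'^{\,2c-q}.$$

Encode $H$ by an Euler circuit beginning with $e_0$. Of the remaining steps, $p-2$ visit new vertices and $c$ visit old ones. The last step is forced. So there are at most $N^{p-2}q^{2c-2}$ graphs with given $q$ and $c$. Using $c\le q\le k+1$, the sum in (3) is at most
$$\frac1{D'}\sum_{q\ge4}\frac1{q^2}\sum_{c\ge1}\Bigl(\frac{(k+1)^4D'^2}N\Bigr)^c\le\frac{(k+1)^4D'}N .$$
The first term of (3) is at most $D/N$. ∎

**Proof of Theorem 5.** Identify $\{0,\dots,R-1\}$ with $\mathbb F_2^m$ by binary expansion. Let $z$ be uniform on this set. Let $x\in\{1,\dots,R-1\}$ have mass $2/R$ at $1$ and $1/R$ elsewhere. With independent uniform signs $s,s'$, define
$$F\bigl((x,s),(z,s')\bigr)=\tfrac14ss'\bigl(W(x-1,z)+W(x,z)\bigr).$$
This target is odd, with $|F|\le1/2$ and $\|F\|^2=1/8$. Each Walsh term has operator norm at most $\sqrt{2/R}$, so $F$ is $R$-flat. Storing both $x-1$ and $x$ in the row embedding gives a network with $O(m)$ units.

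For distinct rows $i,i'$, the statistic $(16N/D^2)\sum_jY_{ij}Y_{i'j}$ has mean
$$s_is_{i'}\bigl(2\cdot\mathbf 1[x_i=x_{i'}]+\mathbf 1[|x_i-x_{i'}|=1]\bigr)$$
given their types. Its variance and its largest term are $O(N/D^2)$. By Bernstein's inequality, rounding recovers all these integers with probability $1-O(N^{-2})$. With the same probability, the number of rows with each value of $x$ is within 10% of its mean.

The values $\pm2$ group the rows by $x$. The values $\pm1$ arrange the groups in a path, and the larger end group is $x=1$. This recovers every $x_i$, and every $s_i$ up to one global sign.

Finally, fit each column by least squares over its $2R$ possible types. This candidate set absorbs the global sign. The argument of Proposition 1, part 2, applied to a single column, bounds the probability of mean squared error above $s$ by $4Re^{-cDs^2}$. A union bound over columns gives risk $O(\sqrt{\log N/D})$. ∎

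## Appendix E: Index of Results

| Result | Content | Proof |
|---|---|---|
| Proposition 1 | Spectral and exhaustive-search baselines | B |
| Theorem 1 | Dimension-free bound on graph moments | C |
| Theorem 2 | Low-degree barrier at $\sqrt R$ for every flat target | D.2 |
| Theorem 3 | A flat target learnable at $\sqrt R$, up to logarithms | D.3 |
| Theorem 4 | Low-degree barrier at $\min(R,\sqrt N)$ for odd targets | D.4 |
| Theorem 5 | An odd flat target learnable at $\sqrt{N\log N}$ | D.4 |
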